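\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\tr{\operatorname{tr}}
\def\eps{\epsilon}
\let\hat\widehat

\begin{document}
\title{Newton Directions versus Hessians:\\ Minimax Rates for Non-smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first-order Newton-type estimator (FONE) of Chen, Liu and Zhang recovers a vector $\Sigma^{-1}w$ from subgradients of a non-smooth convex loss at the rate $(p\log n/n)^{1/3}$, without estimating the population Hessian $\Sigma$. This paper determines how far that rate can be improved, and when $\Sigma$ has to be avoided. For $G$-Lipschitz convex losses whose risk has a Lipschitz Hessian, the minimax rate for $\Sigma^{-1}w$ is $\min\{(G\sqrt p/n)^{1/3},(G^2/n)^{1/4}\}$. FONE is therefore nearly optimal when $G\asymp\sqrt p$, while no condition on $p$ is needed when $G$ is bounded. An adaptive smoothing method estimates all of $\Sigma$ in spectral norm at the same rate, up to logarithms, whenever $p\le n$. For larger $p$, estimators that make polynomially many queries pay a further $(G\sqrt p/n)^{1/2}$, and this term is sharp up to logarithms. More queries can break the resulting barrier $n\approx\sqrt p$. For bounded $G$, infinitely differentiable risks and $\exp(p^b)$ queries, the critical sample size for estimating the whole matrix is $p^{\max\{1/3,(1-b)/2\}+o(1)}$. For bounded $G$, the sandwich variance has minimax rate $n^{-1/3}$ in every dimension.
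\end{abstract}

\section{Introduction}

Large statistical models are now fitted mostly by stochastic first-order methods, and many of their losses, such as the quantile and hinge losses, are not differentiable. Curvature is still needed, both to take Newton steps and to report standard errors. It must then be recovered from subgradients.

Consider the risk minimization problem
\[
\theta^*=\arg\min_{\theta}F(\theta),\qquad F(\theta)=\E f(\theta,\xi),
\]
where $\theta\in\R^p$ and $f(\cdot,\xi)$ is convex with subgradient $g(\cdot,\xi)$. We observe $n$ independent samples. The risk is smooth even though the loss need not be. Write $\Sigma(\theta)=\nabla^2F(\theta)$, $\Sigma=\Sigma(\theta^*)$ and $A=\E g(\theta^*,\xi)g(\theta^*,\xi)'$. For a unit vector $w$, the objects of interest are the matrix $\Sigma$, the Newton direction $\Sigma^{-1}w$, and the sandwich variance $V=w'\Sigma^{-1}A\Sigma^{-1}w$.

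\citet{clz} proposed the first-order Newton-type estimator (FONE), which estimates $\Sigma^{-1}w$ from differences of subgradients. For non-smooth losses, their Theorem 4.2 yields the rate $(p\log n/n)^{1/3}$ when $p=O(n^\kappa)$ with $\kappa<1$. Their method rests on the view that the vector is easier to estimate than the matrix. This raises two questions.
\begin{enumerate}
\item \textbf{The Newton direction.} What is the best rate for $\Sigma^{-1}w$, and is a condition on $p$ needed?
\item \textbf{The Hessian.} When is $\Sigma$ harder to estimate than $\Sigma^{-1}w$, and by how much?
\end{enumerate}

We study both questions for general $G$-Lipschitz convex losses. The case $G\asymp\sqrt p$ is the scaling of quantile regression with bounded covariate entries. There we show that FONE can be improved by at most a logarithmic factor. For bounded $G$, the minimax rates are as follows. The last row holds up to logarithms.
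\begin{center}
\begin{tabular}{l|cccc}\hline
 & $p\le\sqrt n$ & $\sqrt n\le p\le n$ & $n\le p\le n^2$ & $p\ge n^2$\\\hline
$V$ & $n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/3}$\\
$\Sigma^{-1}w$ & $p^{1/6}n^{-1/3}$ & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/4}$\\
$\Sigma$, polynomially many queries & $p^{1/6}n^{-1/3}$ & $n^{-1/4}$ & $p^{1/4}n^{-1/2}$ & $1$\\\hline
\end{tabular}
\end{center}
In the range $p\le n$ considered by \citet{clz}, avoiding $\Sigma$ thus saves computation but essentially no data. Beyond that range the two problems separate.

The restriction on queries in the last row matters. For infinitely differentiable risks we find the exact exponent in the trade-off between samples and queries. In particular, $p^{1/3+o(1)}$ samples determine the entire $p\times p$ Hessian in spectral norm, and the exponent $1/3$ is optimal. Polynomially many queries require $p^{1/2-o(1)}$ samples. This gap needs no hardness assumption. The upper bound is the most delicate part of the paper, because up to $p/n$ hidden eigenvectors must be found at once from far fewer samples.

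Curvature estimation for non-smooth losses goes back to the kernel estimator of \citet{powell}; see \citet{hong} for numerical derivatives and \citet{tan} for smoothed quantile regression in growing dimension. These works take $p$ fixed or smaller than $n$. Averaging needs only order $\log p$ samples when sample Hessians exist and are bounded \citep{arj20}. For Lipschitz functions the usual tool is randomized smoothing \citep{dbw}. \citet{jst} observe that standard matrix concentration is costly for the smoothed Hessian and, like FONE, solve the Newton system without it. \citet{jin21} incur a factor of $p$ when searching for negative curvature with non-Lipschitz stochastic gradients. \citet{jin18} separate polynomial from exponential query budgets for finding local minima under a bounded adversarial perturbation. We know of no published minimax rates for the present problems in growing dimension.

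Several ingredients are borrowed. Our lower bounds use random hidden directions and rarely informative samples \citep{ny,arj23}, together with exponentially many decoys \citep{feldman}. Our upper bounds use matrix multiplicative weights \citep{ak}, the matrix Laplace transform \citep{tropp}, and the forward and reverse martingale argument of \citet{aden}.

Section~\ref{sec:method} presents the estimators and Section~\ref{sec:theory} their theory. Section~\ref{sec:inf} treats the variance, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Theta$ for the open unit ball. Constants $c,C>0$ are absolute unless stated otherwise. A \emph{query} picks $\theta\in\Theta$ and $i\le n$, and returns $f(\theta,\xi_i)$ and $g(\theta,\xi_i)$. An estimator may be randomized and makes at most $Q$ adaptive queries. The case $Q=\infty$ means that it sees the $n$ functions in full.

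\section{Methodology}\label{sec:method}

Every method starts from an initial estimator $\hat\theta_0$. We compute it from a fixed fraction of the data by stochastic subgradient descent, with step sizes $2/i$ and projection onto $\{\|\theta\|\le1/4\}$. The algorithms below use $k\asymp n$ further samples.

\subsection{One-pass FONE}

Algorithm~\ref{alg:fone} is the recursion of \citet{clz} with batch size one, decreasing step sizes and a projection. It makes two queries per sample. The projection keeps the two query points close, and convexity then controls the variance of the difference of subgradients (Lemma~\ref{lem:cont}).

\begin{algorithm}[ht]
\caption{One-pass FONE of $\Sigma^{-1}w$}\label{alg:fone}
\textbf{Input:} $\hat\theta_0$, a unit vector $w$, a scale $\tau\le1/8$.
\begin{algorithmic}[1]
\STATE Set $z_0=\hat\theta_0$.
\FOR{$i=1,\dots,k$}
\STATE Let $z_i$ be the projection of $z_{i-1}-\frac2i\{g(z_{i-1},\xi_i)-g(\hat\theta_0,\xi_i)+\tau w\}$ onto $\{\|z-\hat\theta_0\|\le2\tau\}$.
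\ENDFOR
\STATE \textbf{Output:} $\hat u=(\hat\theta_0-z_k)/\tau$.
\end{algorithmic}
\end{algorithm}

\subsection{Adaptive smoothing for $\Sigma$}

To estimate the matrix, we smooth each loss and average the resulting Hessians. With isotropic smoothing, the variance of this average can concentrate in a few directions. Algorithm~\ref{alg:hess} therefore smooths more in the directions where earlier Hessians were large. Below, $U\in\R^p$ has independent coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$, and its score $s(U)$ has coordinates $\pi\tan(\pi U_j/2)$.

\begin{algorithm}[ht]
\caption{Adaptive smoothing estimator of $\Sigma$}\label{alg:hess}
\textbf{Input:} $\hat\theta_0$, a radius $h\le1/4$. Set $\Lambda^2=2\pi^2G^2p/h^2$, $q=\lceil p\Lambda^2/h^2\rceil$ and $S_0=0$.
\begin{algorithmic}[1]
\FOR{$i=1,\dots,k$}
\STATE Set $\Pi_i=e^{S_{i-1}/\Lambda^2}/\tr e^{S_{i-1}/\Lambda^2}$ and $\Gamma_i=\frac{h^2}2(\Pi_i+I/p)$.
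\STATE Write $\Gamma_i=T_iT_i'$, where $T_i$ is square and has orthogonal columns.
\STATE Average $g(\hat\theta_0+T_iU,\xi_i)\,s(U)'T_i^{-1}$ over $q$ independent copies of $U$.
\STATE Let $H_i$ be the Frobenius projection of this average onto $\{H\succeq0:\tr(\Gamma_iH^2)\le\pi^2G^2\}$.
\STATE Set $S_i=S_{i-1}+H_i^2$.
\ENDFOR
\STATE \textbf{Output:} $\hat\Sigma=k^{-1}\sum_iH_i$, replaced by $I$ if its norm exceeds $3$.
\end{algorithmic}
\end{algorithm}

\subsection{Estimating $\Sigma$ from fewer than $\sqrt p$ samples}

The third estimator is defined in Appendix~\ref{app:upper}, and we only outline it here. Estimating the columns of $\Sigma$ separately leaves an error matrix with at most about $p/n$ large eigenvalues. If $n\gg p^{1/3}$, then $p/n\ll n^2$. It is thus enough to find a subspace of about this dimension that nearly contains the corresponding eigenvectors, and to run Algorithm~\ref{alg:hess} inside it.

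A list of $e^{2\rho}$ Gaussian vectors can imitate a shift of length $t=\sqrt{\rho/p}$ in any unknown direction. We take $t$ slightly above $1/n$. The response to such a shift is far below the sampling noise $n^{-1/2}$, so we build a filter that removes the noise, including the noise of samples not yet seen. To do so, we query sums of a guessed vector and many vectors computed from observed samples. These summands are exchangeable, so a loss cannot direct much of its noise at the guessed one. A better filter makes the guesses more accurate, which in turn gives a better filter.

\section{Theoretical Results}\label{sec:theory}

Let $\mathcal P(p,G)$ be the class of models that satisfy the following conditions.

\medskip\noindent{\tt(A1).} For every $\xi$, the loss $f(\cdot,\xi)$ is convex and $G$-Lipschitz on $\Theta$.

\medskip\noindent{\tt(A2).} We have $\|\theta^*\|\le1/4$. On $\Theta$, $\frac12I\preceq\Sigma(\theta)\preceq2I$ and $\|\Sigma(\theta_1)-\Sigma(\theta_2)\|\le\|\theta_1-\theta_2\|$.

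\medskip
Condition {\tt(A2)} is a local form of Condition {\tt(C2)} of \citet{clz}. Condition {\tt(A1)} takes the place of their moment and continuity conditions on $g$. Throughout, $p\ge2$, $4\le G\le4\sqrt p$ and $n\ge G^2$. Define
\[
r_1(n)=\min\Big\{\Big(\frac{G\sqrt p}{n}\Big)^{1/3},\Big(\frac{G^2}{n}\Big)^{1/4}\Big\},\qquad
r_2(n)=\min\Big\{1,\ r_1(n)+\Big(\frac{G\sqrt p}{n}\Big)^{1/2}\Big\}.
\]

\subsection{Theory for the Newton direction}

\begin{theorem}\label{thm:vec}
Fix a unit vector $w$. Algorithm~\ref{alg:fone} with $\tau=r_1(n)/8$ satisfies $\E\|\hat u-\Sigma^{-1}w\|^2\le Cr_1(n)^2$ on $\mathcal P(p,G)$. Every estimator $\tilde u$, even with $Q=\infty$, satisfies
\[
\sup_{\mathcal P(p,G)}\E\|\tilde u-\Sigma^{-1}w\|\ge c\,r_1(n).
\]
\end{theorem}

The rate stops growing with the dimension at $p=G\sqrt n$. For $G\asymp\sqrt p$ it is of order $(p/n)^{1/3}$.

\begin{remark}\label{rem:qr}
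For $p\le n$, the lower bound $c(p/n)^{1/3}$ also holds for ordinary median regression under Condition {\tt(A2-QR)} of \citet{clz}. Their rate is therefore optimal under their own assumptions, up to a factor $(\log n)^{1/3}$.
\end{remark}

\subsection{Theory for the Hessian}

\begin{theorem}\label{thm:mat}
Algorithm~\ref{alg:hess} with $h=r_2(n/\log(2p))/4$ makes at most $C(np)^3$ queries, and on $\mathcal P(p,G)$ it satisfies
\[
\E\|\hat\Sigma-\Sigma\|\le C\sqrt{\log p}\;r_2(n).
\]
Every estimator $\tilde\Sigma$ with query budget $2\le Q\le\infty$ satisfies
\[
\sup_{\mathcal P(p,G)}\E\|\tilde\Sigma-\Sigma\|\ge c\,r_1(n)+c\min\Big\{1,\Big(\frac{G\sqrt p}{n\sqrt{\log Q}}\Big)^{1/2}\Big\}.
\]
\end{theorem}

For $p\le n$ we have $r_2\asymp r_1$, so Algorithm~\ref{alg:hess} is optimal among all estimators up to $\sqrt{\log p}$. For larger $p$, it is optimal up to logarithms among estimators with polynomially many queries.

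\subsection{The trade-off between samples and queries}

We now fix $G$ and ask when consistency is possible. Fix numbers $B_3,B_4,\ldots\ge0$, and let $\mathcal P^\infty(p,G)$ be the subclass of $\mathcal P(p,G)$ that also satisfies the next condition. It restricts only the risk, so the loss may remain non-differentiable.

\medskip\noindent{\tt(A3).} For every $j\ge3$, the $j$-th derivative of $F$ exists on $\Theta$ and has operator norm at most $B_j$.

\begin{theorem}\label{thm:trade}
Fix $G\ge4$, $\gamma>0$ and $b\in(0,\infty]$. Let $n=\lceil p^\gamma\rceil$ and $Q=\exp(p^b)$, and put
\[
\gamma^*=\max\Big\{\frac13,\frac{1-b}2\Big\},\qquad
\mathcal R_p=\inf_{\tilde\Sigma}\sup_{\mathcal P^\infty(p,G)}\E\|\tilde\Sigma-\Sigma\|,
\]
where the infimum is over estimators with at most $Q$ queries. As $p\to\infty$, we have $\mathcal R_p\to0$ if $\gamma>\gamma^*$, and $\liminf\mathcal R_p>0$ if $\gamma<\gamma^*$.
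\end{theorem}

The lower bound uses exactly quadratic risks. It also applies to the scalar $\|\Sigma\|$, which determines the admissible constant step sizes of FONE. In particular, when $p\ge Cn^3$, every given Newton direction can be estimated at the rate $n^{-1/4}$, while no estimator of $\Sigma$ is consistent.

\section{Inference: estimation of the sandwich variance}\label{sec:inf}

Plugging $\hat u$ into $V$ passes on the error of $\hat u$. A standard one-step correction, computed by a second run of Algorithm~\ref{alg:fone}, removes the first-order term. Split the data into five parts of comparable size. The first two give $\hat\theta_0$ and $\hat u$. On the third, let $\hat a$ be the mean of $g(\hat\theta_0,\xi)g(\hat\theta_0,\xi)'\hat u$. On the fourth, estimate $\Sigma^{-1}\hat a$ by $\hat v$, applying Algorithm~\ref{alg:fone} to $\hat a/\|\hat a\|$ and rescaling. With $\bar g$ the mean subgradient on the fifth part and $\eta=n^{-1/3}/8$, set
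\[
\hat V=\hat u'\hat a+2\hat v'\Big\{w-\frac{\bar g(\hat\theta_0+\eta\hat u)-\bar g(\hat\theta_0)}{\eta}\Big\}.
\]

\begin{theorem}\label{thm:var}
On $\mathcal P(p,G)$ we have $\E|\hat V-V|\le C_Gn^{-1/3}$, where $C_G$ depends only on $G$. Every estimator $\tilde V$ satisfies $\sup_{\mathcal P(p,G)}\E|\tilde V-V|\ge cn^{-1/3}$.
\end{theorem}

\section{Conclusions}\label{sec:conc}

This paper gives the minimax rate of a Newton direction for Lipschitz convex losses. The whole Hessian is essentially no harder until $p$ exceeds $n$, and beyond that point its difficulty depends on the query budget. Some gaps remain. The bounds of Theorem~\ref{thm:mat} differ by logarithmic factors. The estimator of Theorem~\ref{thm:trade} is not meant for practical use, and its analysis needs {\tt(A3)}. Under {\tt(A1)} and {\tt(A2)} alone, with unlimited queries, we only place the critical exponent between $1/3$ and $1/2$.

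\appendix

\section{Proof of Theorem \ref{thm:vec}}\label{app:vec}

Write $r_1=r_1(n)\le1$ and $d_n=\|\hat\theta_0-\theta^*\|$. By Lemma~\ref{lem:sgd}, $\E d_n^2\le CG^2/n\le Cr_1^2$.

\subsection{Upper bound}

Condition on $\hat\theta_0$. Algorithm~\ref{alg:fone} is projected stochastic gradient descent on $F(z)-z'\{\nabla F(\hat\theta_0)-\tau w\}$. This function is $\frac12$-strongly convex, and its gradient at $\hat\theta_0$ has norm $\tau$. It therefore has a stationary point $z^*$ within $2\tau$ of $\hat\theta_0$. Let $\bar\Sigma$ be the average Hessian on the segment between these points. Then $(\hat\theta_0-z^*)/\tau=\bar\Sigma^{-1}w$, which is within $4(2\tau+d_n)$ of $\Sigma^{-1}w$.

By Lemma~\ref{lem:cont} and $\|g\|\le G$, the stochastic gradients have second moment at most $C\min\{G^2,G\sqrt p\,\tau\}$. Lemma~\ref{lem:sgd} gives
\begin{equation}\label{eq:cond}
\E\big[\|\hat u-\Sigma^{-1}w\|^2\,\big|\,\hat\theta_0\big]\le C\Big(\tau^2+d_n^2+\frac{\min\{G^2,G\sqrt p\,\tau\}}{n\tau^2}\Big)\le C(r_1^2+d_n^2).
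\end{equation}

\subsection{Lower bound}

By rotation take $w=e_1$. For a small constant $c_0\le1/4$, put
\[
\eps=c_0r_1,\qquad d=\min\{p-1,\lfloor G^2/r_1^2\rfloor\},\qquad a=G/(4\sqrt d)\ge\eps .
\]
Let $X=(1,S,0)\in\R^p$, with $S$ uniform on $\{\pm1\}^d$. Let $\varphi$ be the standard normal density. Fix a smooth even function $\psi$, supported in $[-1,1]$, with $\int\psi=0$, $\psi(0)>0$ and $|\psi|,|\psi'|\le1/10$. For $v\in\{\pm d^{-1/2}\}^d$, give $Y$ the conditional density
\[
a^{-1}\{\varphi(y/a)+\eps\,\psi(y/\eps)\sin(v'S)\}.
\]
It is even in $y$, and is at least $1/(10a)$ on $[-\eps,\eps]$. The loss is
\[
f(\theta,\xi)=a|Y-X'\theta|+f_0(\theta),\qquad f_0(\theta)=\|\theta\|^2/2-a\,\E|Y_0-X'\theta|,
\]
where $Y_0\sim N(0,a^2)$ is independent of $X$. Since $\E XX'\preceq I$ and $2\varphi(0)<1$, we have $0\preceq\nabla^2f_0\preceq I$. Also $\nabla f_0(0)=0$. So $f$ is convex, with Lipschitz constant at most $a\sqrt{d+1}+1\le G$. The minimizer is $0$, and
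\[
\Sigma_v(\theta)=I+2\eps\,\E[XX'\sin(v'S)\,\psi(X'\theta/\eps)].
\]
Since $\E(u'X)^4\le3$ for unit vectors $u$, Condition {\tt(A2)} holds.

Let $\mu_v=\E[X\sin(v'S)]$. Its coordinate corresponding to $S_j$ is $\sin(v_j)\cos^{d-1}(d^{-1/2})$, and its other coordinates vanish. Hence $\|\mu_v\|\in[0.4,1]$. With $\beta=2\eps\psi(0)$, the symmetry of $S$ gives
\[
\Sigma_v=I+\beta(e_1\mu_v'+\mu_ve_1'),\qquad
\Sigma_ve_1=e_1+\beta\mu_v,\qquad
\Sigma_v^{-1}e_1=\frac{e_1-\beta\mu_v}{1-\beta^2\|\mu_v\|^2}.
\]
Changing one sign of $v$ changes $\sin(v'S)$ by at most $2/\sqrt d$. The $\chi^2$ divergence between the two one-sample laws is thus at most $C\eps^3/(ad)\le Cc_0^3r_1^3/(G\sqrt d)$. We have $nr_1^3\le\min\{G\sqrt p,G^2/r_1\}\le2G\sqrt d$. For small $c_0$, neighbouring $n$-sample laws therefore have total variation distance at most $1/2$.

By Assouad's lemma, under the uniform prior any estimator of $v$ gets at least $d/4$ signs wrong on average. Read the signs off $\tilde u$. If $N$ of them are wrong, then $\|\tilde u-\Sigma_v^{-1}e_1\|\ge c\eps\sqrt{N/d}\ge c\eps N/d$. This proves the lower bound. The same argument applies to $\Sigma_ve_1$, and hence to $\Sigma_v$.

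For Remark~\ref{rem:qr}, take $a=1$, $d=p-1$ and $\eps=c_0(p/n)^{1/3}$, and omit $f_0$. The conditional densities are bounded and Lipschitz, and the design is sub-Gaussian. The only change in $\Sigma_v$ is that $I$ becomes $2\varphi(0)I$.\qed

\section{Proof of Theorem \ref{thm:mat}}

\subsection{Upper bound}

Condition on $\hat\theta_0$, and let $\E_{i-1}$ be expectation given the first $i-1$ steps. Since $T_i$ has orthogonal columns, $\|T_iU\|^2\le\tr\Gamma_i=h^2$. Let $\bar H_i\succeq0$ be the Hessian of $\theta\mapsto\E_Uf(\theta+T_iU,\xi_i)$ at $\hat\theta_0$. Integration by parts gives
\[
\bar H_iT_i=\E_U[g(\hat\theta_0+T_iU,\xi_i)s(U)'].
\]
The coordinates of $s(U)/\pi$ are orthonormal. Bessel's inequality yields $\tr(\Gamma_i\bar H_i^2)=\|\bar H_iT_i\|_F^2\le\pi^2G^2$. So $\bar H_i$ belongs to the closed convex set onto which we project, and
\[
\E_{i-1}\|H_i-\bar H_i\|_F^2\le\pi^2G^2\tr(\Gamma_i^{-1})/q\le p\Lambda^2/q\le h^2 .
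\]
With {\tt(A2)}, this gives $\|\E_{i-1}H_i-\Sigma(\hat\theta_0)\|\le2h$.

The constraint on $H_i$ implies $\|H_i\|\le\Lambda$ and $\tr(\Pi_iH_i^2)\le\Lambda^2/p$. By the Golden--Thompson inequality and $e^x\le1+2x$ on $[0,1]$, we get $\tr e^{S_i/\Lambda^2}\le(1+2/p)\tr e^{S_{i-1}/\Lambda^2}$. Also $H_i^2\preceq\Lambda H_i$. With $Z=\sum_i(H_i-\E_{i-1}H_i)$, it follows that
\begin{equation}\label{eq:S}
\|S_k\|\le\Lambda^2(\log p+2k/p),\qquad\|S_k\|\le\Lambda(3k+\|Z\|).
\end{equation}

Let $0<\lambda\le1/(2\Lambda)$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and the logarithm is operator monotone,
\[
\log\E_{i-1}\exp(\pm\lambda H_i-\lambda^2H_i^2)\preceq\pm\lambda\E_{i-1}H_i .
\]
Lieb's theorem gives $\E\tr e^{B+X}\le\tr e^{B+\log\E e^X}$ for fixed symmetric $B$ and random symmetric $X$ \citep[Corollary 3.3]{tropp}. Applying it successively gives $\E\tr\exp(\pm\lambda Z-\lambda^2S_k)\le p$. By Jensen's inequality,
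\[
\E\|Z\|\le\lambda\E\|S_k\|+\log(2p)/\lambda .
\]
Insert each bound of \eqref{eq:S} and optimize over $\lambda$. With $k'=k/\log(2p)$, we obtain
\begin{equation}\label{eq:hess}
\E\Big\|\frac1k\sum_iH_i-\Sigma(\hat\theta_0)\Big\|\le2h+C\min\Big\{\Big(\frac{G\sqrt p}{hk'}\Big)^{1/2},\frac{G}{h\sqrt{k'}}\Big\}+\frac{CG\sqrt p}{hk'} .
\end{equation}
If the stated $h$ is below $1/4$, the right side is at most $Ch$. Passing from $\Sigma(\hat\theta_0)$ to $\Sigma$ adds $\E d_n\le Cr_1$. The final replacement by $I$ never increases the error and caps it at $5$, which covers $h=1/4$. Finally, $h\ge n^{-1/3}/4$ gives $kq\le C(np)^3$.

\subsection{Lower bound}

The term $r_1$ was obtained in Appendix~\ref{app:vec}. Put $s=\sqrt{2\log(20Q)/p}$ and $\eps=\min\{1,\sqrt{G/(ns)}\}$. It remains to prove a lower bound $c\eps$. If $s\ge1$, then $\eps\le r_1$, so assume $s<1$.

For a unit vector $v$, let $\varrho=\sqrt{\eps^2+\|\theta\|^2}$ and $y=v'\theta/\varrho$. Suppose that $\chi$ is convex and differentiable on $[-1,1]$, with $\chi-y\chi'\ge0$. Then $\varrho\chi(y)$ is convex in $\theta$. Indeed, the perspective $(x,\varrho)\mapsto\varrho\chi(x/\varrho)$ is jointly convex and nondecreasing in $\varrho$, and $\varrho$ is convex in $\theta$. The gradient of $\varrho\chi(y)$ is $\chi'v+(\chi-y\chi')\nabla\varrho$. Define
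\begin{equation}\label{eq:phi}
\phi_s(y)=(|y|-s)_+^2,\qquad\chi_1=1+\phi_s,\qquad\chi_2=y^2+s^2-\phi_s .
\end{equation}
Both $\chi_1$ and $\chi_2$ meet these conditions. Moreover, $|\chi_2'|\le2s$ and $\chi_2-y\chi_2'=(s^2-y^2)_+$. Let $\zeta$ be Bernoulli with mean $1/(10n)$, and set
\[
f_v(\theta,\zeta)=\|\theta\|^2/2+c_0\eps^2\varrho\,\{\phi_s(y)+10n\zeta\chi_2(y)\}.
\]
This loss is convex, because $\varrho\phi_s=\varrho\chi_1-\varrho$ and $\nabla^2\varrho\preceq I/\eps$. Its Lipschitz constant is at most $1+3c_0+30c_0\eps^2ns\le G$ for small $c_0$. Its risk is $\|\theta\|^2/2+c_0\eps^3\Phi(\theta/\eps)$, where
\[
\Phi(z)=(v'z)^2(1+\|z\|^2)^{-1/2}+s^2(1+\|z\|^2)^{1/2}.
\]
The second and third derivatives of $\Phi$ are bounded in operator norm by absolute constants. Hence {\tt(A2)} holds for small $c_0$, with $\theta^*=0$ and $\Sigma_v=I+c_0\eps(2vv'+s^2I)$. Lemma~\ref{lem:hide} completes the proof.\qed

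\section{Proof of Theorem \ref{thm:trade}}

\subsection{Lower bound}

Let $s=1/(10n)$, and take $\phi_s$ from \eqref{eq:phi}. The function $\omega(y)=y^2-\phi_s(y)$ is convex and $2s$-Lipschitz. Let $\zeta$ be Bernoulli with mean $s$.

First suppose that $\gamma<(1-b)/2$. The loss
\[
\|\theta\|^2/2+\{\phi_s(v'\theta)+\zeta\omega(v'\theta)/s\}/8
\]
is convex and $2$-Lipschitz. Its risk is quadratic, with Hessian $I+vv'/4$. Since $2Qe^{-ps^2/2}\to0$, Lemma~\ref{lem:hide} applies.

Now suppose that $p\ge Cn^3$, which covers $\gamma<1/3$. Put $N=100\cdot2^n$ and $k=\lceil3/s^2\rceil$. When $p\ge Ck\log N$, there are unit vectors $v_1,\dots,v_N$ such that $\|\sum_{j\in S}v_jv_j'\|\le2$ for all $|S|\le k$. This is the restricted isometry property of random sign matrices \citep{rip}. Consequently, at any $\theta\in\Theta$, fewer than $k$ indices have $|v_j'\theta|\ge s$. For any signs $\sigma_j$, the continuously differentiable function
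\[
f_\sigma(\theta)=\|\theta\|^2/2+\frac18\sum_{j=1}^N\sigma_j\phi_s(v_j'\theta)
\]
thus has Hessian between $I/2$ and $3I/2$ almost everywhere. It is convex and $\frac32$-Lipschitz.

Under the null model the signs are independent and uniform, so $\Sigma=I$. Under alternative $j$, we fix $\sigma_j=1$ and add $\zeta\omega(v_j'\theta)/(8s)$ to the loss. The risk is again quadratic, with $\Sigma=I+v_jv_j'/4$. The added term occurs in some sample with probability at most $1/10$. Without it, the uniform mixture of the alternatives has $\chi^2$ divergence $(2^n-1)/N\le1/100$ from the null. The total variation distance is therefore at most $1/5$. Testing whether $\|\tilde\Sigma-I\|\ge1/8$ shows that the maximal risk is at least $1/20$.

\subsection{Upper bound}\label{app:upper}

We may assume $b\le1/3$. Fix $\kappa\in(0,1/24)$ with $\gamma>\gamma^*+4\kappa$, and put
\[
K=p^\kappa,\qquad\rho=p^b/\log p,\qquad t=\sqrt{\rho/p},\qquad m=\lceil K^4/t\rceil,\qquad R=\lceil e^{2\rho}\rceil .
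\]
For large $p$, we have $K^4p^{1/3}\le m\le p$, $m\ge K^4\rho$ and $t\le m^{-1/2}$. The procedure will use $O(m)\le n$ samples and $e^{O(\rho)}\le Q$ queries. Constants may now depend on $\kappa$, and $\lesssim$ hides factors $p^{o(1)}$ that are uniform over the class. A \emph{batch} consists of $m$ unused samples, and a bar denotes a batch mean.

\paragraph{An unbiased oracle.}
Compute $\hat\theta_0$ from one batch and condition on it. Let $c_0,\dots,c_k$ be the weights for which $\sum_jc_jq(j)=q'(0)$ for all polynomials $q$ of degree at most $k$. With $r=p^{-4/k}$, define $D_0(0,\xi)=0$ and
\[
D_0(x,\xi)=\frac{\|x\|}{r}\sum_{j=0}^kc_j\,g\Big(\hat\theta_0+\frac{jrx}{\|x\|},\xi\Big).
\]
Let $k\to\infty$ slowly enough. By {\tt(A3)} and Taylor's theorem, $\|D_0(x,\xi)\|\lesssim\|x\|$, and the bias $\E D_0(x,\xi)-\Sigma(\hat\theta_0)x$ has norm at most $p^{-3}\|x\|$. Mark each sample independently with probability $p^{-2}$, and on marked samples subtract $p^2$ times the bias. This makes the oracle exactly unbiased and keeps it bounded. With probability $1-o(1)$, no sample that we use is marked. We may therefore analyze the procedure as if $D_0$ were unbiased.

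Form the matrix with columns $\bar D_0(e_j)$, and let $\Sigma_0$ be its Frobenius projection onto $\{0\preceq H\preceq2I\}$. Put
\[
\Delta=\{\Sigma(\hat\theta_0)-\Sigma_0\}/2,\qquad D(x,\xi)=\{D_0(x,\xi)-\Sigma_0x\}/2 .
\]
Then $\|\Delta\|\le1$, $\E D(x,\xi)=\Delta x$ and $\|D(x,\xi)\|\lesssim\|x\|$. By Markov's inequality, there is a known $k_0\lesssim p/m$ such that $\|\Delta\|_F^2\le k_0$ with probability $1-o(1)$. Condition on such a $\Sigma_0$.

\paragraph{Words, stages and lists.}
The procedure maintains a growing subspace $W$, initially $\{0\}$. Let $P$ be the projection onto the current $W^\perp$. Our goal is to make $\|P\Delta\|$ small.

A \emph{factor} is a matrix $\Delta P\Delta$, with $P$ taken at the time the factor is created. A \emph{word} is a product of factors, with newer factors on the left. More generally, an \emph{expression} $L$ is a product of $O(1)$ matrices, each equal to $\Delta$ or to a known orthogonal projection. Expressions have norm at most one, and the procedure knows them only symbolically. Replacing each $\Delta$ by the map $\bar D$ of a new batch gives a computable nonlinear map $\hat L$. For $x$ independent of those batches,
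\begin{equation}\label{eq:Lhat}
\|\hat Lx\|\lesssim\|x\|,\qquad\E\|\hat Lx-Lx\|^2\lesssim\frac{\|x\|^2}m,\qquad\P\Big(\|\hat Lx-Lx\|>\frac{\|x\|}K\Big)\le e^{-4\rho}.
\end{equation}
These bounds follow one matrix at a time. The last uses $m\ge K^4\rho$ and Hoeffding's inequality in Hilbert space: the mean of $m$ independent centred vectors of norm at most $a$ has norm above $\eta$ with probability at most $2e^{-m\eta^2/(2a^2)}$ \citep{pinelis}.

A \emph{stage} is a subroutine that uses $O(1)$ batches and $e^{O(\rho)}$ queries, adds $O(K^2k_0)$ dimensions to $W$, and returns a word of $O(1)$ newly created factors. Statements about a stage hold conditionally on all that precedes it. From now on, $\xi$ denotes a test sample that is independent of the data. A vector $u(\xi)$ is \emph{computable} if it can be found from any given $\xi$, the earlier data and auxiliary randomness with $e^{O(\rho)}$ queries. A \emph{list} is a family of computable vectors $y_1(\xi),\dots,y_R(\xi)$. It is \emph{constant} if it is determined by the earlier data.

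For $\delta\in[1/m,1]$, we will prove the following property by induction.

\medskip\noindent
$\mathsf C(\delta)$: \emph{For every computable $u(\xi)$ of norm at most one, some stage returns a word $M$ with $\E\|Mu(\xi)\|^2\lesssim\delta$.}

\medskip\noindent
The empty word gives $\mathsf C(1)$. In the next two lemmas, either the list is constant and $\alpha=e^{-\rho}$, or $\mathsf C(\delta)$ holds and $\alpha=K^4\delta$.

\begin{lemma}\label{lem:gain}
Given a list, some stage returns a word $M$ such that, outside an event of probability $\lesssim\alpha$, we have $\|My_q(\xi)\|\le C\|y_q(\xi)\|/K$ for all $q$.
\end{lemma}

\begin{proof}
Discard zero vectors and normalize the others.

Suppose that the list is constant. By \eqref{eq:Lhat}, outside an event of probability $e^{-\rho}$, every $\bar D(y_q)$ is within $1/K$ of $\Delta y_q$. Every $\Delta y_q$ is within $1/K$ of the span of the eigenvectors of $\Delta$ whose eigenvalues exceed $1/K$ in modulus. This span has dimension at most $K^2k_0$. Among subspaces of dimension at most $K^2k_0$, choose one that minimizes the largest distance to the $\bar D(y_q)$, and add it to $W$. Then $\|P\Delta y_q\|\le3/K$, and $M=\Delta P\Delta$ works.

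For a general list, put $p_j=p/K^{2j}$. We construct words $M_j$ with the following property: outside an event of probability $\lesssim\alpha$, all the $M_jy_q(\xi)$ lie within $3j/K$ of one subspace of dimension at most $p_j$. This subspace may depend on $\xi$. Start with $M_0=I$.

If $p_j\ge1$, let $U(\xi)$ be a subspace of dimension $\lfloor p_j\rfloor$ that minimizes the largest distance to the $\hat M_jy_q(\xi)$. By \eqref{eq:Lhat}, outside a further event of probability $e^{-\rho}$, all the $M_jy_q(\xi)$ are within $(3j+2)/K$ of $U(\xi)$. Apply $\mathsf C(\delta)$ to a uniform unit vector of $U(\xi)$. This gives a word $M^+$ with $\E\|M^+P_{U(\xi)}\|_F^2\lesssim\delta p_j$. Outside an event of probability $\lesssim K^4\delta$, this squared norm is at most $p_j/K^4$. Then at most $p_{j+1}$ singular values of $M^+P_{U(\xi)}$ exceed $1/K$. The span of their left singular vectors shows that $M_{j+1}=M^+M_j$ has the required property. After $O(1)$ steps, $p_j<1$ and the subspace is $\{0\}$.
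\end{proof}

\begin{lemma}\label{lem:full}
Given a list and an expression $L$, some stage returns a word $M$ for which there is an event $B$, with $\P(B)\lesssim\alpha$, such that
\[
\E[\|MLy_q(\xi)\|^21_{B^c}]\lesssim\E\|y_q(\xi)\|^2/m\qquad\text{for each }q .
\]
For a constant list the indicator may be dropped.
\end{lemma}

\begin{proof}
Put $z_q^0=\hat Ly_q$. Given the list $(z_q^{j-1})$, obtain $M_j$ from Lemma~\ref{lem:gain} and put $z_q^j=\hat M_jz_q^{j-1}$. Stop at the first $J$ with $K^J\ge\sqrt m$, and take $M=M_J\cdots M_1$. Let $B$ be the union of the exceptional events.

By \eqref{eq:Lhat}, the errors $e_q^0=z_q^0-Ly_q$ and $e_q^j=z_q^j-M_jz_q^{j-1}$ have second moments $\lesssim\E\|y_q\|^2/m$. We always have $\|MLy_q-z_q^J\|\le\sum_j\|e_q^j\|$. On $B^c$, we also have $\|z_q^J\|\lesssim K^{-J}\|y_q\|+\sum_j\|e_q^j\|$. This proves the bound. The last claim follows from $e^{-\rho}\le1/m$.
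\end{proof}

The next lemma uses a Gaussian list to guess an unknown vector. Let $Z\sim N(0,I/p)$. Let $Y$ be independent of $Z$, with a law known to the procedure and $\E\|Y\|^2\le1$. Define
\[
\Psi(y,\xi)=\tfrac12\E_{Z,Y}\{D(Z+Y+ty,\xi)-D(Z+Y-ty,\xi)\}.
\]

\begin{lemma}\label{lem:guess}
Assume $\mathsf C(\delta)$. Some stage returns a word $M$ for which there is an event $B$, with $\P(B)\lesssim K^4\delta$, such that every fixed unit vector $y$ satisfies
\begin{equation}\label{eq:guess}
t^2\,\E\|My\|^2\lesssim\frac1{m^2}+\frac{\E\|Y\|^2}m+\frac{\E[\|\Psi(y,\xi)\|^21_B]}m .
\end{equation}
Neither the stage nor $B$ depends on $y$.
\end{lemma}

\begin{proof}
Draw $R$ independent copies $x_q=Z_q+Y_q$ of $Z+Y$, and let $L=\Delta P$ with the current $P$. Apply Lemma~\ref{lem:full} to the list $(D(x_q,\xi))$ and the expression $L$, obtaining $M_1$ and $B$. Next take a new batch. Apply Lemma~\ref{lem:full} to the constant list $(\bar D(x_q))$ and the expression $M_1L$, obtaining $M_2$. Return the word $M=M_2M_1L\Delta$.

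Condition on the $x_q$ and fix real coefficients $a_q$. With $N(\xi)=\sum_qa_qD(x_q,\xi)$,
\[
M\sum_qa_qx_q=M_2M_1L\bar N-M_2M_1L(\bar N-\E N).
\]
Put $\nu(x)=\|\Delta x\|+\|x\|/\sqrt m$, so that $\E\|\bar D(x)\|^2\lesssim\nu(x)^2$. By Lemma~\ref{lem:full} and Minkowski's inequality, the first term has second moment $\lesssim m^{-1}\{\sum_q|a_q|\nu(x_q)\}^2$. The batch is independent of $M_1$, and $\|M_2\|\le1$. So the second term has second moment at most $m^{-1}\E\|M_1LN(\xi)\|^2$. Split this expectation over $B$ and $B^c$, and use Lemma~\ref{lem:full} on $B^c$. We get
\begin{equation}\label{eq:comb}
\E\Big\|M\sum_qa_qx_q\Big\|^2\lesssim\frac1m\Big\{\sum_q|a_q|\nu(x_q)\Big\}^2+\frac1m\E[\|N(\xi)\|^21_B].
\end{equation}

Now take $a_q=(\omega_q^+-\omega_q^-)/(2R)$, where $\omega_q^\pm=\exp(\pm tp\,y'Z_q-\rho/2)$ are the likelihood ratios for the shifts $\pm ty$. For any function $\phi$ with $\|\phi(x)\|\lesssim\|x\|$, the average $R^{-1}\sum_q\omega_q^\pm\phi(x_q)$ has mean $\E\phi(Z+Y\pm ty)$. Its variance is
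\[
\lesssim R^{-1}e^\rho\,\E\|Z+Y\pm2ty\|^2\lesssim e^{-\rho}.
\]
Apply this to the identity, to $D(\cdot,\xi)$ and to $\nu$. Up to mean square errors $\lesssim e^{-\rho}$, we obtain $\sum_qa_qx_q=ty$, $N(\xi)=\Psi(y,\xi)$, and
\[
\sum_q|a_q|\nu(x_q)\le\max_\pm\E\nu(Z+Y\pm ty)\lesssim m^{-1/2}+(\E\|Y\|^2)^{1/2}.
\]
The last step uses $\E\|\Delta Z\|^2\le k_0/p$ and $t\le m^{-1/2}$. Averaging \eqref{eq:comb} over the $x_q$ gives \eqref{eq:guess}.
\end{proof}

\begin{lemma}\label{lem:ind}
If $\mathsf C(\delta)$ holds and $\delta/K\ge1/m$, then $\mathsf C(\delta/K)$ holds.
\end{lemma}

\begin{proof}
Given $u$, obtain $M_0$ from $\mathsf C(\delta)$. Let $u_1$ be the projection of $\hat M_0u$ onto the unit ball. Then $\E\|u_1-M_0u\|^2\lesssim1/m$ and $\E\|u_1\|^2\lesssim\delta$. Let $y=u_1/\|u_1\|$ with probability $\|u_1\|^2$, and $y=0$ otherwise. Given the data used so far, $y$ and $u_1$ have the same second moment matrix. Also, $\P(y\ne0)\lesssim\delta$.

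Put $\ell=\lfloor m/K\rfloor$. Use new samples to draw copies $y_1,\dots,y_{2\ell}$ of $y$, which are independent given the earlier data. Let $Y=t\sum_{j<I}\sigma_jy_j$, where the $\sigma_j$ are independent uniform signs and $I$ is uniform on $\{\ell+1,\dots,2\ell\}$. Given the $y_j$, the law of $Y$ is known, and $\E\|Y\|^2\le2t^2\ell\le1$. Obtain $M$ and $B$ from Lemma~\ref{lem:guess}. We will average \eqref{eq:guess} over a further independent copy of $y$. The event $B$ depends on the $y_j$, so we need a tail bound for $\E_y\|\Psi(y,\xi)\|^2$.

Fix $\xi$ and the data that precede the $y_j$. For $j\le i\le2\ell$, put
\[
\psi_{ij}=\E_{Z,\sigma}\Big[\sigma_jD\Big(Z+t\sum_{l\le i}\sigma_ly_l,\xi\Big)\Big].
\]
By Bessel's inequality, $\sum_{j\le i}\|\psi_{ij}\|^2\le\Upsilon$ for a deterministic $\Upsilon\lesssim1$. Let
\[
b_i=\|\psi_{ii}\|^2/\Upsilon\in[0,1],\qquad\beta_i=\E[b_i\mid y_1,\dots,y_{i-1}],\qquad S=\sum_{i=\ell+1}^{2\ell}\beta_i .
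\]
Jensen's inequality over $I$ gives $\E_y\|\Psi(y,\xi)\|^2\le\Upsilon S/\ell$.

We bound $S$ by the method of \citet{aden}. Condition on the multiset $\{y_1,\dots,y_i\}$ and on $y_{i+1},\dots,y_{2\ell}$. This determines $b_{i+1},\dots,b_{2\ell}$. By exchangeability, the conditional mean of $b_i$ is at most $1/i$. With sums and products over $\ell<i\le2\ell$, it follows that
\[
\E e^{\sum b_i}\le\prod(1+2/i)\le e^2 .
\]
In the forward direction, $\E[e^{-b_i}\mid y_1,\dots,y_{i-1}]\le e^{-\beta_i/2}$, so $\E e^{S/2-\sum b_i}\le1$. The Cauchy--Schwarz inequality now gives $\E e^{S/4}\le e$. Hence
\[
\E[\|\Psi(y,\xi)\|^21_B]\le\frac\Upsilon\ell\{12\,\P(B)\log p+\E(S-12\log p)_+\}\lesssim\frac{K^4\delta}\ell .
\]
The first two terms of \eqref{eq:guess} are needed only when $y\ne0$. Since $tm\ge K^4$,
\[
\E\|Mu_1\|^2=\E\|My\|^2\lesssim\delta\Big(\frac1{t^2m^2}+\frac\ell m+\frac{K^4}{t^2m\ell}\Big)\lesssim\frac\delta K .
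\]
Therefore $\E\|MM_0u\|^2\lesssim\delta/K+1/m\lesssim\delta/K$.
\end{proof}

\paragraph{Completion of the proof.}
At most $1/\kappa$ applications of Lemma~\ref{lem:ind} give $\mathsf C(\delta)$ for some $\delta<K/m$. The recursion has bounded depth and bounded branching, so it is still a stage. Apply Lemma~\ref{lem:guess} with $Y=0$, and use $\|\Psi\|\lesssim1$. For every fixed unit vector $y$, the resulting word satisfies
\[
\E\|My\|^2\lesssim K^5/(tm)^2\le K^{-3}.
\]
Run this stage $\lceil1/\kappa\rceil$ times. Each time, apply the bound conditionally to the columns of the product of the earlier words. For large $p$, the full product $M_*$ satisfies $\E\|M_*\|_F^2\le pK^{-2/\kappa}=1/p$.

The word $M_*$ has $O(1)$ factors. They decrease in the semidefinite order from right to left, because $W$ grows. By Lemma~\ref{lem:prod}, the final projection satisfies $\|P\Delta\|^2=\|\Delta P\Delta\|\to0$ in probability. Hence $\|\Delta-P_W\Delta P_W\|\le2\|P\Delta\|\to0$ in probability.

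Finally, $\dim W\lesssim K^2p/m\le m^2/K^{10}$. Run Algorithm~\ref{alg:hess} on one more batch, with the losses restricted to $\hat\theta_0+W$ and with $h=1/\log p$. The proof of \eqref{eq:hess} applies to these restrictions. So the output $\hat\Sigma_W$, extended by zero, is consistent for $P_W\Sigma(\hat\theta_0)P_W$. Since $\E d_n\to0$, the estimator
\[
\Sigma_0+\hat\Sigma_W-P_W\Sigma_0P_W
\]
is uniformly consistent for $\Sigma$. Replacing it by $I$ when its norm exceeds $3$ gives convergence in mean.\qed

\section{Proof of Theorem \ref{thm:var}}

In the upper bound, constants depend on $G$. Put $u=\Sigma^{-1}w$, $v=\Sigma^{-1}Au$ and $e=\hat u-u$. The vectors $\hat u$, $\hat a$ and $\hat v$ are bounded. By Lemma~\ref{lem:cont}, $\|\E_\xi g(\hat\theta_0,\xi)g(\hat\theta_0,\xi)'-A\|\le4Gd_n$. Hence $\E\|\hat a-A\hat u\|^2\le C/n$. By \eqref{eq:cond}, both $\E\|e\|^2$ and $\E\|\hat v-v\|^2$ are then at most $Cn^{-1/2}$.

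Condition on the first four parts. The scalar $\hat v'\{\bar g(\hat\theta_0+\eta\hat u)-\bar g(\hat\theta_0)\}/\eta$ has mean $\hat v'\Sigma\hat u+O(\eta+d_n)$. By Lemma~\ref{lem:cont}, its variance is at most $C/(n\eta)$. Thus, up to an error of mean absolute value $O(n^{-1/3})$,
\[
\hat V=\hat u'A\hat u-2\hat v'\Sigma e=V+e'Ae-2(\hat v-v)'\Sigma e .
\]
The last two terms have mean absolute value $O(n^{-1/2})$.

For the lower bound, use the model of Appendix~\ref{app:vec} with $X=w=e_1$, $a=1$ and $\eps=c_0n^{-1/3}$, and replace $\sin(v'S)$ by $\pm1$. Then $\Sigma=I\pm\beta e_1e_1'$ and $A=e_1e_1'$, so $V=(1\pm\beta)^{-2}$. The one-sample $\chi^2$ divergence is at most $C\eps^3$, and Le Cam's two-point argument applies.\qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:cont}
Under {\tt(A1)} and {\tt(A2)}, $\E g(\theta,\xi)=\nabla F(\theta)$. For $\theta_1,\theta_2\in\Theta$ and unit $v$, the difference $\delta_g=g(\theta_1,\xi)-g(\theta_2,\xi)$ satisfies
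\[
\E\|\delta_g\|\le2\sqrt p\,\|\theta_1-\theta_2\|,\qquad\E|v'\delta_g|\le2\|\theta_1-\theta_2\|.
\]
\end{lemma}

\begin{proof}
At a fixed $\theta$, each right partial derivative of $f$ is at least the left one, and both have the same expectation. So the convex function $f(\cdot,\xi)$ is almost surely differentiable there, and $\E g=\nabla F$. Gradients of mollified losses converge at such points. It therefore suffices to treat a smooth convex loss whose Hessian $H$ satisfies $\E H\preceq2I$. For unit $u$, we have $\|Hu\|^2\le(\tr H)(u'Hu)$ and $(v'Hu)^2\le(v'Hv)(u'Hu)$. By the Cauchy--Schwarz inequality, $\E\|Hu\|\le2\sqrt p$ and $\E|v'Hu|\le2$. Integrate along the segment.
\end{proof}

\begin{lemma}[see \citealp{rss}]\label{lem:sgd}
Let a $\frac12$-strongly convex function have a stationary point $z^*$ in a closed convex set. Run stochastic gradient descent with projection onto this set, step sizes $2/i$, and unbiased gradients of second moment at most $\sigma^2$. Then $\E\|z_i-z^*\|^2\le4\sigma^2/i$.
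\end{lemma}

\begin{proof}
The mean squared errors satisfy $e_i\le(1-2/i)e_{i-1}+4\sigma^2/i^2$. Use induction on $i$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let the null model have the deterministic loss $\|\theta\|^2/2$. For each unit vector $v$, consider a model with $\|\Sigma_v-I\|\ge\eta$. Suppose that, with probability at least $1-1/(10n)$, its loss and subgradient agree with those of the null on $\{\theta\in\Theta:|v'\theta|\le s\|\theta\|\}$. If $2Qe^{-ps^2/2}\le1/10$, then every estimator with $Q$ queries has risk at least $\eta/5$ in the supremum over these models and the null.
\end{lemma}

\begin{proof}
Fix the internal randomness of the estimator, so that its queries under the null form a fixed sequence. Draw $v$ uniformly from the sphere. Each query lies outside the cone with probability at most $2e^{-ps^2/2}$. So, with probability at least $4/5$, the transcript under model $v$ equals the null transcript. The two error probabilities of the test $\|\tilde\Sigma-I\|\ge\eta/2$ thus sum to at least $4/5$.
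\end{proof}

\begin{lemma}\label{lem:prod}
Let $I\succeq\Omega_1\succeq\cdots\succeq\Omega_J\succeq0$ and $M_j=\Omega_j\cdots\Omega_1$. Then $\|\Omega_J\|\le\lambda+\lambda^{-2J}\|M_J\|^2$ for every $\lambda>0$.
\end{lemma}

\begin{proof}
Put $M_0=I$ and $\Omega_{J+1}=\Omega_J$. We claim that $M_jM_j'\succeq\lambda^{2j}(\Omega_{j+1}-\lambda I)$, which is clear for $j=0$. Since $(x^2-\lambda^2)(x-\lambda)\ge0$ for $x\ge0$, the claim for $j-1$ gives
\[
M_jM_j'\succeq\lambda^{2j-2}\,\Omega_j(\Omega_j-\lambda I)\Omega_j\succeq\lambda^{2j}(\Omega_j-\lambda I)\succeq\lambda^{2j}(\Omega_{j+1}-\lambda I).
\]
Take $j=J$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Aden-Ali et al.(2023)]{aden} Aden-Ali, I., Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. \emph{FOCS}.
\bibitem[Arjevani et al.(2020)]{arj20} Arjevani, Y., Y. Carmon, J. Duchi, D. Foster, A. Sekhari and K. Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. \emph{COLT}.
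\bibitem[Arjevani et al.(2023)]{arj23} Arjevani, Y., Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199.
\bibitem[Arora and Kale(2007)]{ak} Arora, S. and S. Kale (2007). A combinatorial, primal-dual approach to semidefinite programs. \emph{STOC}.
\bibitem[Baraniuk et al.(2008)]{rip} Baraniuk, R., M. Davenport, R. DeVore and M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28.
\bibitem[Chen et al.(2022)]{clz} Chen, X., W. Liu and Y. Zhang (2022). First-order Newton-type estimator for distributed estimation and inference. \emph{J. Amer. Statist. Assoc.} 117. arXiv:1811.11368.
\bibitem[Duchi et al.(2012)]{dbw} Duchi, J., P. Bartlett and M. Wainwright (2012). Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.} 22.
\bibitem[Feldman(2016)]{feldman} Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}.
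\bibitem[Hong et al.(2015)]{hong} Hong, H., A. Mahajan and D. Nekipelov (2015). Extremum estimation and numerical derivatives. \emph{J. Econometrics} 188.
\bibitem[Jambulapati et al.(2024)]{jst} Jambulapati, A., A. Sidford and K. Tian (2024). Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373.
\bibitem[Jin et al.(2018)]{jin18} Jin, C., L. Liu, R. Ge and M. Jordan (2018). On the local minima of the empirical risk. \emph{NeurIPS}.
\bibitem[Jin et al.(2021)]{jin21} Jin, C., P. Netrapalli, R. Ge, S. Kakade and M. Jordan (2021). On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. \emph{J. ACM} 68.
\bibitem[Nemirovski and Yudin(1983)]{ny} Nemirovski, A. and D. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem[Pinelis(1994)]{pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
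\bibitem[Powell(1991)]{powell} Powell, J. (1991). Estimation of monotonic regression models under quantile restrictions. In \emph{Nonparametric and Semiparametric Methods in Econometrics and Statistics}. Cambridge University Press.
\bibitem[Rakhlin et al.(2012)]{rss} Rakhlin, A., O. Shamir and K. Sridharan (2012). Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}.
\bibitem[Tan et al.(2022)]{tan} Tan, K. M., H. Battey and W.-X. Zhou (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. \emph{J. Mach. Learn. Res.} 23.
\bibitem[Tropp(2012)]{tropp} Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\end{thebibliography}
\end{document}
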